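# Dimension Thresholds for the Boundary Criterion of Calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion and Outrata showed that calmness of a finite-dimensional Lipschitzian system $x\in\Omega$, $g(x)\in\Lambda$ can be tested on the boundary of the normal cone to a Clarke regular set $\Omega$, provided that a semismoothness assumption holds. For regular $\Omega$ and closed convex $\Lambda$, we determine exactly when this test is valid for all Lipschitz mappings $g$. Among regular sets with a given pointed tangent cone, the test is always valid for inequalities if and only if the cone has dimension at most one. For a single equation the threshold is two. Above these thresholds, an error bound of any prescribed order can fail. For an equation accompanied by another active constraint, the test reduces to Mordukhovich's criterion at nonisolated points of a regular set. For inequalities, we also characterize validity on arbitrary closed sets.

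*Key Words:* calmness; error bound; constraint qualification; semismooth set; limiting subdifferential; counterexample.

## 1. INTRODUCTION

Consider the multifunction

$$M(y):=\{x\in\Omega\mid g(x)+y\in\Lambda\},\tag{1}$$

where $\Omega\subseteq\mathbb R^p$ and $\Lambda\subseteq\mathbb R^m$ are closed and $g$ is Lipschitz near $\bar x\in M(0)$. It is *calm* at $(0,\bar x)$ if, for some $L>0$, one has $d(x,M(0))\le L\|y\|$ whenever $x\in M(y)$ and $(y,x)$ is close to $(0,\bar x)$. Mordukhovich's criterion [9] yields the stronger Aubin property under the condition

$$D^*g(\bar x)(y^*)\cap(-N_\Omega(\bar x))=\emptyset\qquad\text{for all }y^*\in N_\Lambda(g(\bar x))\setminus\{0\}.\tag{2}$$

Henrion and Outrata [6, Theorem 3.1] obtained calmness from the weaker *boundary condition*

$$D^*g(\bar x)(y^*)\cap(-\operatorname{bd}N_\Omega(\bar x))=\emptyset\qquad\text{for all }y^*\in N_\Lambda(g(\bar x))\setminus\{0\}.\tag{3}$$

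They assume that $\Omega$ is regular and that either $\Omega$ or the residual $d(g(\cdot),\Lambda)$ is semismooth. Their Example 3.4 shows that regularity cannot simply be omitted, but they do not decide whether semismoothness can. Semismooth sets were introduced for that theorem, and they later became the basis of the semismooth\* Newton method [4].

The approach was developed further in [5]. Finer sufficient conditions use outer coderivatives (Ioffe and Outrata [7]) or directional limits (Gfrerer [3]; Benko, Gfrerer, and Outrata [1]). The directional conditions show that (3) suffices whenever all directional limiting normals to $\Omega$ lie in $\operatorname{bd}N_\Omega(\bar x)$. In the converse direction, [2, 3] construct perturbations that destroy calmness of a mapping which violates such a condition. These results leave open whether a mapping of that kind can satisfy (3).

We show that the answer depends on the dimension of the contingent cone $K$ to $\Omega$ at $\bar x$. Let $\Omega$ be regular and let $K\ne\{0\}$ be pointed. (If $K$ contains a line, then (2) and (3) coincide.) For the constraints of nonlinear programming, the outcome is as follows.

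| Active constraints | Does (3) imply calmness for all such $\Omega$ and all Lipschitz $g$? |
|---|---|
| Inequalities only | If and only if $\dim K=1$ |
| A single equation | If and only if $\dim K\le2$ |
| An equation and at least one more constraint | Yes, because (3) is equivalent to (2) |

Theorem 3.1 gives a necessary and sufficient condition for each individual pair of a regular set $\Omega$ and a convex set $\Lambda$. Theorem 4.2 removes regularity in the case of inequalities.

The counterexamples use concave kinks, across which limiting subgradients can jump over $-\operatorname{bd}N_\Omega(\bar x)$. For an equation, condition (3) restricts both $g$ and $-g$. A separation argument in the plane then excludes counterexamples in dimension two, whereas a third dimension leaves enough room for them.

## 2. BASIC CONCEPTS AND NOTATION

All norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $\mathbb B:=\mathbb B(0,1)$. The symbols $\hat N,\hat\partial$ denote Fréchet normal cones and subdifferentials, and $N,\partial$ denote the limiting ones. After translations, we assume throughout that

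$$\bar x=0\in\Omega,\qquad g(0)=0\in\Lambda.$$

Since all questions are local, $g$ may be taken to be globally Lipschitz. We write $K$ for the contingent cone to $\Omega$ at $0$, and

$$N:=N_\Omega(0),\qquad C:=-N,\qquad Q:=N_\Lambda(0).$$

Because $D^*g(x)(y^*)=\partial\langle y^*,g\rangle(x)$, condition (3) says that $\partial\langle y^*,g\rangle(0)$ misses $\operatorname{bd}C$ for all $y^*\in Q\setminus\{0\}$.

For a unit vector $h\in K$, the directional normal cone $N(h)\subseteq N$ consists of the limits of vectors $v_n\in\hat N_\Omega(x_n)$, where $x_n\in\Omega\setminus\{0\}$, $x_n\to0$, and $x_n/\|x_n\|\to h$. Using $N_\Omega(x_n)$ instead gives the same cone.

If $\Omega$ is (Clarke) regular at $0$, then $K$ is convex and $C=\{u\mid\langle u,k\rangle\ge0\ \forall k\in K\}$. In this case $C$ has interior points exactly when $K$ is pointed, and

$$\langle u,k\rangle>0\qquad\text{for all }u\in\operatorname{int}C,\ k\in K\setminus\{0\}.\tag{4}$$

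We use the following standard facts about Lipschitz functions (see [11]).

- **(F1)** The mappings $x\mapsto\partial f(x)$ and $(x,y^*)\mapsto\partial\langle y^*,g\rangle(x)$ are locally bounded and have closed graphs.
- **(F2)** If $x$ locally minimizes $f+f_1$ on a closed set $A$ and $f_1$ has Lipschitz constant $c$ near $x$, then $0\in\partial f(x)+N_A(x)+c\mathbb B$.
- **(F3)** If $f\le f_1$ near $x$ and $f(x)=f_1(x)$, then $\hat\partial f(x)\subseteq\hat\partial f_1(x)$.
- **(F4)** One has $\partial(-f)(x)\subseteq-\operatorname{conv}\partial f(x)$. Adding to $f$ a function with strict derivative zero at $x$ does not change $\partial(\pm f)(x)$.

**DEFINITION 2.1.** The boundary criterion is *valid* for $(\Omega,\Lambda)$ if $M$ is calm at $(0,0)$ for every Lipschitz $g$ with $g(0)=0$ that satisfies (3). It *fails at every rate* if, for each $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$, there are such a $g$ and sequences $x_n\to0$ and $0\ne y_n\to0$ with

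$$x_n\in M(y_n),\qquad d(x_n,M(0))>\omega(\|y_n\|).$$

The first lemma extracts a critical direction from a failure of calmness. Its proof begins with the variational argument used in [3, 6].

**LEMMA 2.2.** *Let $\Lambda$ be convex and suppose that $M$ is not calm at $(0,0)$. Then there are unit vectors $y^*\in Q$ and $h\in K$, numbers $t_n\downarrow0$, and points $x_n=t_nh+o(t_n)$ such that $f:=\langle y^*,g\rangle$ has the following properties:*

1. *$f(x_n)=o(t_n)$.*
2. *There are $u_n\in\partial f(x_n)$ converging to some $u\in\partial f(0)\cap(-N(h))$.*
3. *$\partial f(0)\cap h^\perp\ne\emptyset$.*

*Proof.* Put $\pi:=d(g(\cdot),\Lambda)$. There are $x_n'\in\Omega$ with $x_n'\to0$ and $d_n:=d(x_n',M(0))>2n\pi(x_n')$. Let $x_n$ minimize $\pi+n^{-1}\|\cdot-x_n'\|$ on $\Omega$. Then $\pi(x_n)\le\pi(x_n')$ and $\|x_n-x_n'\|<d_n/2$. Hence $x_n\to0$, $\pi(x_n)>0$, and

$$t_n:=\|x_n\|>d_n/2>n\pi(x_n).$$

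Let $z_n$ be the projection of $g(x_n)$ onto $\Lambda$, and put $y_n^*:=(g(x_n)-z_n)/\pi(x_n)\in N_\Lambda(z_n)$. Along a subsequence we have $x_n/t_n\to h$, $y_n^*\to y^*\in Q$, and $t_{n+1}=o(t_n)$. Since $z_n=O(t_n)$ and $\Lambda$ is convex,

$$0\ge\langle y^*,z_n\rangle\ge\langle y^*-y_n^*,z_n\rangle=o(t_n).$$

Together with $\pi(x_n)=o(t_n)$, this proves assertion 1.

The distance to $\Lambda$ is continuously differentiable outside $\Lambda$, with gradient $y_n^*$ at $g(x_n)$. Thus the local Lipschitz modulus of $\pi-f$ at $x_n$ tends to zero. By (F2), $0\in\partial f(x_n)+N_\Omega(x_n)+o(1)\mathbb B$. Assertion 2 follows along a further subsequence.

Finally, fix $c>0$ and minimize $f(th)+c|t-t_n|$ over $t\in[0,t_{n-1}]$. The values at $0$, $t_n$, and $t_{n-1}$ are $ct_n$, $o(t_n)$, and $ct_{n-1}+o(t_{n-1})$, respectively. For large $n$ the minimum is therefore attained at an interior point $t$, and (F2) gives $u'\in\partial f(th)$ with $|\langle u',h\rangle|\le c$. Letting $n\to\infty$ and then $c\downarrow0$ proves assertion 3. ∎

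The next lemma passes from subgradients to gradients. It is in the spirit of Malý's Darboux theorem [8].

**LEMMA 2.3.** *Let $\Omega$ be regular at $0$. Let $f$ be Lipschitz on an open set $V$, with $\partial f(x)\cap\operatorname{bd}C=\emptyset$ for all $x\in V$. If $x_0\in V$ and $\partial f(x_0)\cap C\neq\emptyset$, then every neighborhood of $x_0$ contains a nonempty open set on which $\nabla f\in\operatorname{int}C$ wherever $\nabla f$ exists.*

*Proof.* Since $\partial f(x_0)$ meets $\operatorname{int}C$, so does $\hat\partial f(x_1)$ for some $x_1$ arbitrarily close to $x_0$. By (4), there is $\rho>0$ such that $\mathbb B(x_1,2\rho)\subseteq V$ and

$$f(x+k)>f(x)\qquad\text{for all }k\in K\text{ with }\|k\|=\rho$$

holds at $x=x_1$. By compactness, it holds for all $x$ near $x_1$.

For such $x$, a minimizer $k$ of $f(x+\cdot)$ on $K\cap\rho\mathbb B$ satisfies $\|k\|<\rho$. By (F2), $\partial f(x+k)$ meets $-N_K(k)=C\cap k^\perp$. If $k\ne0$, this set lies in $\operatorname{bd}C$, which is impossible. Hence $k=0$, and $\nabla f(x)\in C$ whenever the gradient exists. By assumption, it does not belong to $\operatorname{bd}C$. ∎

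For $v\in N(h)$, we can choose $x_n\in\Omega\setminus\{0\}$ and $v_n\in\hat N_\Omega(x_n)$ such that, with $t_n:=\|x_n\|$,

$$t_{n+1}\le t_n/4,\qquad x_n/t_n\to h,\qquad v_n\to v.\tag{5}$$

Call a Lipschitz function $G:\mathbb R^p\to\mathbb R$ *adapted* to (5) if $G(0)=0$, $G(x_n)=o(t_n)$, and there is $\lambda>0$ such that $G$ is affine with gradient $-\lambda v$ near $x_n$ for all large $n$. A small perturbation, of the kind used in [2, 3], turns an adapted function into a counterexample.

**LEMMA 2.4.** *Let $\Lambda$ be convex and let $G$ be adapted to (5). The boundary criterion fails at every rate in each of the following cases:*

1. *$Q\ne\{0\}$ is pointed and $\partial G(0)$ misses $\operatorname{bd}C$.*
2. *$Q$ is a line and both $\partial G(0)$ and $\partial(-G)(0)$ miss $\operatorname{bd}C$.*

*Proof.* Rescaling the normals and discarding finitely many terms, assume that $\lambda=1$ and that $G$ has gradient $-v$ near every $x_n$. Choose $r_n\in(0,t_n/4)$ such that this holds on $\mathbb B(x_n,r_n)$ and

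$$\langle v_n,x-x_n\rangle\le n^{-1}\|x-x_n\|\qquad\text{for all }x\in\Omega\cap\mathbb B(x_n,r_n).$$

Given $\omega$, choose $\delta_n\in(0,t_n^2)$ with $\omega(\delta_n)<r_n$, and put $\kappa_n:=\|v_n-v\|+1/n$.

Let $e_n(s)$ be the continuous function that equals $\delta_n-G(x_n)+\kappa_ns$ on $[0,t_n/4]$, is affine on $[t_n/4,t_n/2]$, and vanishes for $s\ge t_n/2$. The Lipschitz constants of the $e_n$ tend to zero, and the balls $\mathbb B(x_n,t_n/2)$ are disjoint. Hence

$$E(x):=\sum_ne_n(\|x-x_n\|)$$

is Lipschitz and has strict derivative zero at $0$. The function $f:=G+E$ satisfies $\partial(\pm f)(0)=\partial(\pm G)(0)$ and $f(x_n)=\delta_n$. Moreover,

$$f(x)=\delta_n-\langle v,x-x_n\rangle+\kappa_n\|x-x_n\|>0\qquad\text{on }\Omega\cap\mathbb B(x_n,r_n).$$

In case 1, take a unit vector $q$ with $\langle y^*,q\rangle>0$ for all $y^*\in Q\setminus\{0\}$. In case 2, take a unit vector $q\in Q$. Then $g(x):=f(x)q$ satisfies (3). Convexity of $\Lambda$ gives $f\le0$ on $M(0)$. Therefore $x_n\in M(-\delta_nq)$ and $d(x_n,M(0))\ge r_n>\omega(\delta_n)$. ∎

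## 3. CHARACTERIZATION OF VALIDITY

Our main result is the following.

**THEOREM 3.1.** *Let $\Omega$ be closed and regular at $0$, and let $\Lambda$ be closed and convex. Put*

$$\tau:=\begin{cases}1&\text{if }Q\ne\{0\}\text{ is pointed},\\2&\text{if }Q\text{ is a line},\\\infty&\text{otherwise}.\end{cases}$$

*The boundary criterion is valid for $(\Omega,\Lambda)$ if and only if at least one of the following conditions holds:*

- (a) *$\dim K\le\tau$.*
- (b) *$N(h)\subseteq\operatorname{bd}N$ for every unit vector $h\in K$.*

*If neither holds, the criterion fails at every rate.*

**REMARK 3.2.** Semismoothness of $\Omega$ means that $N(h)\subseteq h^\perp$ for all $h$ [4, Section 3]. For regular sets it implies (b), by (4). The sufficiency of (b) also follows from the directional criteria in [1]. The new assertions are that (a) suffices and that there are no other cases. Proposition 3.7 shows that (b) can fail for every nonzero pointed $K$ when $p\ge2$.

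The proof rests on four propositions. The first two exclude counterexamples, and the other two construct them.

**PROPOSITION 3.3.** *Let $\Omega$ be regular at $0$ with $K\neq\{0\}$, and let $\Lambda$ be closed. If $Q\setminus\{0\}$ is connected and contains a pair of opposite vectors, then (3) is equivalent to (2).*

*Proof.* Assume (3). By (F1) and positive homogeneity, there is an open neighborhood $V$ of $0$ such that $\partial\langle y^*,g\rangle(x)$ misses $\operatorname{bd}C$ for all $x\in V$ and $y^*\in Q\setminus\{0\}$.

Suppose that (2) fails for some $y^*$. Lemma 2.3 and Rademacher's theorem provide $x\in V$ at which $g$ is differentiable and $\nabla g(x)^Ty^*\in\operatorname{int}C$. The set $\nabla g(x)^T(Q\setminus\{0\})$ is connected and misses $\operatorname{bd}C$, so it lies in $\operatorname{int}C$. It contains a vector together with its negative. By convexity, $0\in\operatorname{int}C$, contrary to (4). ∎

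The next proof produces infinitely many mutually separated regions of the plane on which a Lipschitz function is uniformly positive. Related finiteness properties of level sets are known for Lipschitz quotient mappings from $\mathbb R^2$ to $\mathbb R$ (see Randrianantoanina [10]).

**PROPOSITION 3.4.** *Let $\Omega$ be regular at $0$, with $K$ pointed and two-dimensional. Let $f$ be Lipschitz with $f(0)=0$, and suppose that $\partial f(0)$ and $\partial(-f)(0)$ miss $\operatorname{bd}C$. Then there are no $h\in K\setminus\{0\}$, $t_n\downarrow0$, and $x_n$ such that*

$$x_n=t_nh+o(t_n),\qquad f(x_n)=o(t_n),\qquad\partial f(x_n)\cap C\ne\emptyset.\tag{6}$$

*Proof.* Suppose that (6) holds, and pass to a subsequence with $t_{n+1}=o(t_n)$. After a linear change of variables, $K=\mathbb R^2_+\times\{0\}$. Then

$$\operatorname{bd}C=\{u\mid\min\{u^1,u^2\}=0\},$$

where superscripts denote coordinates. By (F1), there are $c>0$ and an open neighborhood $V$ of $0$ such that

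$$|\min\{u^1,u^2\}|>c\qquad\text{for all }u\in\partial(\pm f)(x),\ x\in V.\tag{7}$$

By Lemma 2.3 and Rademacher's theorem, we may move $x_n$ by at most $t_n^2$ so that $f$ is differentiable at $x_n$ and its first two partial derivatives there exceed $c$.

Write $x_n=(\xi_n,w_n)\in\mathbb R^2\times\mathbb R^{p-2}$, regard $h$ as an element of $\mathbb R^2_+$, and put

$$F(\xi):=f(\xi,0),\qquad F_n(\xi):=f(\xi,w_n)-f(x_n).$$

Fix a closed disc $D\subseteq\mathbb R^2$ with center $0$ and radius $2r$ such that $D\times\{w_n\}\subseteq V$ for all large $n$. Only large $n$ are considered below. By (6), $\varepsilon_n:=\max_D|F_n-F|=o(t_n)$.

*Step 1: Three paths.* Let $(\sigma,X,d)$ be one of the triples

$$\big(1,\ \xi_n+\mathbb R_+\times\mathbb R,\ (0,-1)\big),\quad\big(1,\ \xi_n+\mathbb R\times\mathbb R_+,\ (-1,0)\big),\quad\big(-1,\ \xi_n+\mathbb R^2_+,\ (1,1)\big).$$

The function $\varphi:=\sigma F_n+c\|\cdot-\xi_n\|$ is negative at $\xi_n+sd$ for small $s>0$. Let $O$ be the component of $\{\xi\in X\cap D\mid\varphi(\xi)<0\}$ containing these points. It is relatively open in the convex set $X\cap D$, and hence polygonally connected.

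A minimizer $\xi$ of $\varphi$ on $\operatorname{cl}O$ has $\varphi(\xi)<0$. It therefore belongs to $O$ and differs from $\xi_n$. Suppose that $\xi\in\operatorname{int}D$. Applying (F2) on $X\times\{w_n\}$ gives $u\in\partial(\sigma f)(\xi,w_n)$ such that $(u^1,u^2)$ is within distance $c$ of $-N_X(\xi)$. Since $\xi\ne\xi_n$, this cone lies in $\operatorname{bd}\mathbb R^2_+$, which contradicts (7). Hence $O$ meets $\operatorname{bd}D$.

For each triple we thus obtain a polygonal path in $X\cap D$ from $\xi_n$ to $\operatorname{bd}D$. It starts in direction $d$, and $\varphi<0$ along it after the starting point. In particular, it never returns to $\xi_n$.

Let $\Gamma_n$ be the union of the first two paths. Let $A_n$ be the third, stopped at its first point $a_n$ of norm $r$. The signs of $F_n$ show that $A_n\cap\Gamma_n=\{\xi_n\}$. Furthermore,

$$F\le\varepsilon_n-c\|\cdot-\xi_n\|\ \text{ on }\Gamma_n,\qquad F\ge c\|\cdot-\xi_n\|-\varepsilon_n\ \text{ on }A_n.\tag{8}$$

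*Step 2: Separation.* The convex set $S_n:=(\xi_n-\operatorname{int}\mathbb R^2_+)\cap\operatorname{int}D$ misses $\Gamma_n$. We claim that every path in $\operatorname{int}D$ from $S_n$ to $a_n$ meets $\Gamma_n$.

Form a closed curve from the first path reversed, the second path, and an arc of $\operatorname{bd}D$. In a small disc about $\xi_n$, this curve consists of two radii, pointing down and to the left, each traversed once. Its winding numbers on the two resulting sectors differ by one. One sector lies in $S_n$. The other meets the connected set $A_n\setminus\{\xi_n\}$, which avoids the curve. The winding number at $a_n$ therefore differs from that on $S_n$, and the claim follows.

*Step 3: A path avoiding $\Gamma_n$.* Pass to a subsequence along which $a_n$ converges. The relation $t_{n+1}=o(t_n)$ persists. The point

$$q_n:=\xi_n-t_nh-t_n^2(1,1)$$

belongs to $S_n$ and satisfies $q_n=o(t_n)$. Join it to $a_n$ by the segment $[q_n,\xi_{n+1}]$, the path $A_{n+1}$, and the segment $[a_{n+1},a_n]$. We estimate $\Phi_n:=F+c\|\cdot-\xi_n\|$ on these three pieces.

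The first segment lies within distance $o(t_n)$ of $0$, so $\Phi_n=c\|h\|t_n+o(t_n)$ on it. On $A_{n+1}$, (8) and the triangle inequality give

$$\Phi_n\ge c\|\xi_n-\xi_{n+1}\|-\varepsilon_{n+1}=c\|h\|t_n+o(t_n).$$

On the last segment, $\Phi_n\ge F\ge cr-o(1)$, by (8) and $\|a_{n+1}-a_n\|\to0$.

Thus $\Phi_n>\varepsilon_n$ along the whole path for large $n$. Since $\Phi_n\le\varepsilon_n$ on $\Gamma_n$, the path avoids $\Gamma_n$. This contradicts Step 2. ∎

The first construction needs no regularity.

**PROPOSITION 3.5.** *Let $\Omega$ be closed, and let (5) hold with $v\in\operatorname{int}N$. If $h^\perp\not\subseteq\operatorname{bd}N$, then there is an adapted function $G$ such that $\partial G(0)$ misses $\operatorname{bd}C$.*

*Proof.* Choose $a\perp h$ and $\alpha>0$ such that $\mathbb B(a,8\alpha)$ misses $\operatorname{bd}C$. Define the $8\alpha$-Lipschitz function

$$\chi(z):=\begin{cases}\alpha-8\alpha\|z\|,&\|z\|\le1/4,\\8\alpha\|z\|-3\alpha,&1/4\le\|z\|\le3/8,\\0,&\|z\|\ge3/8,\end{cases}$$

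and let $S:=\operatorname{bd}\mathbb B(h,1/4)$. The vector $c=h-(2/\alpha)a$ satisfies

$$\langle c,h\rangle>0,\qquad\langle c,z\rangle<0\quad\text{for all }z\in S\text{ with }\langle a,z\rangle\ge\alpha.$$

These inequalities persist under small changes of $c$. Since the boundary of the closed set $C$ has no interior, we may assume that $c\notin\operatorname{bd}C$. The function

$$H(z):=\min\{\langle a,z\rangle+\chi(z-h),\ \langle c,z\rangle\}$$

is positive at $h$ and negative on $S$. Fix $\lambda>0$ so small that $\ell(z):=-\lambda\langle v,z-h\rangle$ exceeds $H$ on $S$. Put

$$G_0(x):=\min\Big\{\langle a,x\rangle+\sum_nt_n\chi(x/t_n-h),\ \langle c,x\rangle\Big\}.$$

The summands have disjoint supports. Define $G(x):=\min\{G_0(x),t_n\ell(x/t_n)\}$ on each ball $\mathbb B(t_nh,t_n/4)$, and $G:=G_0$ elsewhere.

On the $n$th ball, $G_0(x)=t_nH(x/t_n)$. Hence $G=G_0$ near the boundary of that ball. Away from $0$, therefore, $G$ is locally a minimum of two or three functions with uniformly bounded Lipschitz constants. As $G$ is continuous at $0$, it is Lipschitz. Also $G\le\langle c,\cdot\rangle$, with equality at $0$.

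By (F3), all Fréchet subgradients of $G$, including those at $0$, lie in the compact set

$$\mathbb B(a,8\alpha)\cup\{c,-\lambda v\}.$$

This set therefore contains $\partial G(0)$, and it misses $\operatorname{bd}C$.

Finally, $\ell(h)=0<H(h)$. Thus $G(x)=-\lambda\langle v,x-t_nh\rangle$ on $\mathbb B(t_nh,\rho t_n)$ for some $\rho>0$ independent of $n$. Since $x_n=t_nh+o(t_n)$, the function $G$ is adapted. ∎

**PROPOSITION 3.6.** *Let $\Omega$ be regular at $0$ with $\dim K\ge3$, and let (5) hold with $v\in\operatorname{int}N$. Then there is an adapted function $G$ such that both $\partial G(0)$ and $\partial(-G)(0)$ miss $\operatorname{bd}C$.*

*Proof.* Let $e_0$ be a relative interior point of $K$. Since $\dim K\ge3$, there are unit vectors $a,w\in\operatorname{span}K$ with

$$a\perp h,\qquad a\perp e_0,\qquad w\perp a,\qquad w\perp e_0.$$

Choose $\theta>0$ such that $e_0\pm\theta a$ and $e_0\pm\theta w$ belong to $K$. The two segments $[a,\pm w]$ miss $C$. Indeed, their points other than $\pm w$ have negative scalar product with $e_0-\theta a$, and $\langle\pm w,e_0\mp\theta w\rangle<0$.

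Let $e\in K$ be the unit vector in direction $e_0+\theta a$. Then $\langle a,e\rangle>0$ and $w\perp e$. By (4), there is $\lambda>0$ such that $b:=-\lambda v\in\operatorname{int}C$ satisfies $\langle b,e\rangle=\langle a,e\rangle$.

Choose $\varepsilon\in(0,\langle a,e\rangle)$ smaller than the distance between $C$ and the two segments. Choose $R$ with $R\varepsilon>2\|b-a\|$, and put

$$\Gamma:=\{R(\sigma w+\varepsilon\xi)+\sigma'\varepsilon e\mid\sigma,\sigma'\in\{-1,1\},\ \xi\in\mathbb B\cap e^\perp\},$$

$$Z:=\{a+sc\mid s\in[0,1],\ c\in\Gamma\}\cup\{b\}.$$

Each vector $(a+sc)/(1+sR)$ is within distance $\varepsilon$ of one of the two segments, so $a+sc\notin C$. Moreover, $\langle u,e\rangle\ge\langle a,e\rangle-\varepsilon>0$ for all $u\in Z$. The compact set $Z$ therefore satisfies

$$Z\cap\operatorname{bd}C=\emptyset,\qquad(-\operatorname{conv}Z)\cap C=\emptyset.\tag{9}$$

With $P$ denoting the orthogonal projection onto $e^\perp$, define

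$$\gamma(x):=-\min_{c\in\Gamma}\langle c,x\rangle=R|\langle w,x\rangle|+R\varepsilon\|Px\|+\varepsilon|\langle e,x\rangle|,$$

$$\ell(x):=\tfrac12+\langle b-a,x\rangle,\qquad\psi:=\max\{0,\min\{1-\gamma,\ell\}\}.$$

Since $\gamma$ is a norm, $\psi$ is Lipschitz with compact support. Since $b-a\perp e$, the choice of $R$ gives $\ell>0$ on $\{\gamma\le1\}$.

If $\gamma(x)\le1$ and $\ell(x)<1-\gamma(x)$, then $\psi=\ell$ near $x$. This applies in particular to $x=0$. At every other point, $\psi(x)=\max\{0,1-\gamma(x)\}$. Choosing $c\in\Gamma$ with $\langle c,x\rangle=-\gamma(x)$, we then have $\psi\le\max\{0,1+\langle c,\cdot\rangle\}$ with equality at $x$. By (F3), $\hat\partial\psi(x)\subseteq[0,c]$. In all cases, $a+\hat\partial\psi(x)\subseteq Z$.

Now set

$$G(x):=\langle a,x\rangle+\sum_{n\ge n_0}t_n^2\,\psi\big((x-x_n)/t_n^2\big),$$

where $n_0$ is so large that the $n$th summand is supported in $\mathbb B(x_n,t_n/2)$. Then $G$ is Lipschitz, has gradient $b$ near $x_n$, and satisfies $G(x_n)=\langle a,x_n\rangle+t_n^2/2=o(t_n)$. Thus $G$ is adapted.

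The sum is $O(\|x\|^2)$, so $\nabla G(0)=a\in Z$. All Fréchet subgradients of $G$ therefore lie in $Z$, whence $\partial G(0)\subseteq Z$. The assertion follows from (9) and (F4). ∎

*Proof of Theorem 3.1.* Suppose first that some $g$ satisfies (3) while $M$ is not calm. Take $y^*,h,f,x_n,u_n,u$ from Lemma 2.2. Then $Q\neq\{0\}$, and (3) gives $-u\in N(h)\cap\operatorname{int}N$. Hence (b) fails, $K$ is pointed, and $u_n\in C$ for large $n$.

If $\dim K=1$, then $K=\mathbb R_+h$ and $\operatorname{bd}C=h^\perp$. Assertion 3 of Lemma 2.2 then contradicts (3). Thus $\dim K\ge2$.

If $Q$ is a line, then (3) applies to both $y^*$ and $-y^*$, and Proposition 3.4 gives $\dim K\ge3$.

If $Q$ were neither pointed nor a line, it would contain a line $\mathbb Rq$ and a point off that line. Every such point is joined to both $q$ and $-q$ by segments in $Q\setminus\{0\}$, so $Q\setminus\{0\}$ would be connected. Proposition 3.3 would give (2), contrary to $u\in\partial f(0)\cap C$. This case cannot occur, and (a) fails in each of the remaining ones.

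Conversely, suppose that (a) and (b) both fail. Choose $h$ and $v\in N(h)\cap\operatorname{int}N$, together with sequences as in (5). If $\tau=1$, there is $k\in K$ not parallel to $h$. The vector $k-\langle k,h\rangle h$ belongs to $h^\perp\setminus N$, so Proposition 3.5 applies. If $\tau=2$, then Proposition 3.6 applies. In both cases Lemma 2.4 shows that the criterion fails at every rate. ∎

We next show that sets violating (b) exist above both thresholds.

**PROPOSITION 3.7.** *Let $p\ge2$. Every pointed closed convex cone $K\ne\{0\}$ in $\mathbb R^p$ is the contingent cone at $0$ of a closed set that is regular at $0$ and violates* (b).

*Proof.* Choose a unit vector $h\in\operatorname{bd}K$ and a unit vector $\nu\perp h$ in the polar cone $K^\circ$. Choose $e$ with $\langle e,k\rangle\ge\|k\|$ on $K$. Put $t_n:=4^{-n}$ and $x_n:=t_nh+t_n^2\nu$. For some $n_0$, the numbers $\langle e,x_n\rangle$, $n\ge n_0$, decrease strictly and are at least $t_n/2$. Consider the closed set

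$$\Omega:=K\cup\bigcup_{n\ge n_0}(x_n+K).\tag{10}$$

A point $x\in x_n+K$ satisfies $d(x,K)\le t_n^2\le4\langle e,x\rangle^2$, so the contingent cone at $0$ is $K$. Since $\Omega+K\subseteq\Omega$, all Fréchet normals to $\Omega$ belong to $K^\circ$. Hence $N=K^\circ$ and $\Omega$ is regular at $0$.

The functional $\nu$ strictly separates $x_n$ from the union of $K$ and the sets $x_j+K$ with $j>n$. The functional $e$ does the same for $j<n$. Thus $\Omega$ coincides with $x_n+K$ near $x_n$. It follows that $N(h)=K^\circ$, and this cone has interior points. ∎

In the plane, a counterexample can be written down explicitly.

**EXAMPLE 3.8.** In (10), take $K=\mathbb R^2_+$, $x_n=(t_n,-t_n^2)$, and $n_0=1$. Put $\delta_n:=\exp(-1/t_n)$. Let $\varphi$ interpolate linearly the values $\varphi(t_n)=t_n$ and $\varphi(2t_n)=-2t_n$, and extend it continuously by constants outside $(0,1/2]$. It has Lipschitz constant $3$. Define

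$$g_0(\xi,\eta):=\min\{\varphi(\xi)-\eta,\ \xi+2\eta\},\qquad\ell_n(\xi,\eta):=\delta_n+\tfrac16(\xi-t_n+\eta+t_n^2).$$

Let $g:=\min\{g_0,\ell_n\}$ on the strip $t_n/2\le\xi\le2t_n$, and $g:=g_0$ outside all strips. On the two edges of the $n$th strip,

$$g_0\le\tfrac{11}{18}(-\xi-\eta)+\tfrac7{18}(\xi+2\eta)=\tfrac16\eta-\tfrac29\xi<\ell_n.$$

Hence $g$ is well defined and Lipschitz, and (F3) gives

$$\partial g(0)\subseteq\big([-3,3]\times\{-1\}\big)\cup\{(1,2),(\tfrac16,\tfrac16)\}.$$

This set misses $\operatorname{bd}C=\operatorname{bd}\mathbb R^2_+$, so (3) holds with $\Lambda=\mathbb R_-$.

The set $\Omega\cap\mathbb B(x_n,t_n^2/2)$ lies in $x_n+\mathbb R^2_+$, and all three functions defining $g$ are positive on it. Consequently,

$$g(x_n)=\exp(-1/t_n),\qquad d(x_n,M(0))\ge t_n^2/2.$$

Thus no Hölder error bound holds. In particular, the semismoothness assumption cannot be removed from Theorem 3.1 or Corollary 4.1 of [6].

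The positive part of Theorem 3.1 does not extend to arbitrary closed $\Lambda$.

**EXAMPLE 3.9.** Keep $x_n$ and $\delta_n$ from Example 3.8, but take $K=\mathbb R_+\times\{0\}$ in (10). Let $g(\xi,\eta):=\xi$ and $\Lambda:=\{0\}\cup\{t_n-\delta_n\mid n\ge1\}$. Condition (3) holds because $\operatorname{bd}C=\{0\}\times\mathbb R$. Nevertheless, $x_n\in M(-\delta_n)$ and $d(x_n,M(0))\ge t_n^2/2$. Calmness fails, although $\dim K=1$ and $g$ is linear.

## 4. APPLICATION TO NONLINEAR PROGRAMS AND COMPLEMENTARITY SYSTEMS

A system of $k$ active inequalities and $l$ equations corresponds to $\Lambda=\mathbb R^k_-\times\{0\}^l$ and $Q=\mathbb R^k_+\times\mathbb R^l$. Theorem 3.1 and Propositions 3.3 and 3.7 give the classification announced in Section 1.

**COROLLARY 4.1.** *Fix a pointed closed convex cone $K\neq\{0\}$. Let $\mathcal S$ be the family of closed sets that are regular at $0$ and have contingent cone $K$ there.*

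1. *If $l=0$ and $k\ge1$, the criterion is valid for all $\Omega\in\mathcal S$ if and only if $\dim K=1$.*
2. *If $l=1$ and $k=0$, it is valid for all $\Omega\in\mathcal S$ if and only if $\dim K\le2$.*
3. *If $l\ge1$ and $k+l\ge2$, then (3) is equivalent to (2) for all $\Omega\in\mathcal S$.*

For inequalities, the same tools also determine how far regularity can be relaxed.

**THEOREM 4.2.** *Let $\Omega$ be any closed set containing $0$. Let $\Lambda$ be closed and convex with $Q\ne\{0\}$ pointed, for instance $\Lambda=\mathbb R^m_-$. The boundary criterion is valid for $(\Omega,\Lambda)$ if and only if every unit vector $h\in K$ satisfies*

$$N(h)\subseteq\operatorname{bd}N\qquad\text{or}\qquad h^\perp\subseteq\operatorname{bd}N.\tag{11}$$

*Otherwise it fails at every rate.*

*Proof.* Suppose that (3) holds and $M$ is not calm. Lemma 2.2 gives $h$ and $f$ such that $\partial f(0)$ meets both $-N(h)$ and $h^\perp$. Since $\partial f(0)$ misses $-\operatorname{bd}N$, both inclusions in (11) fail.

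Conversely, if both fail for some $h$, choose $v\in N(h)\cap\operatorname{int}N$ and sequences as in (5). Then apply Proposition 3.5 and Lemma 2.4. ∎

Finally, a system of $n$ complementarity conditions has the form (1) with $\Lambda$ a translate of $\operatorname{Gph}N_{\mathbb R^n_+}$. Proposition 3.3 covers this nonconvex set as well.

**COROLLARY 4.3.** *Let $\Lambda$ be such a set with $n\ge2$. Let $\Omega$ be regular at $0$, and suppose that $0$ is not isolated in $\Omega$. Then (3) is equivalent to (2) for every Lipschitz $g$.*

*Proof.* Up to the order of coordinates, $Q$ is a product of $n$ planar cones, each containing a line. Write $Q=Q_1\times Q_2$ with both factors nonzero. For nonzero $q_i\in Q_i$, the set

$$\{(s_1q_1,s_2q_2)\mid s_1,s_2\ge0\}\setminus\{0\}$$

is connected. These sets cover $Q\setminus\{0\}$, and two of them intersect whenever they share $q_1$ or $q_2$. Hence $Q\setminus\{0\}$ is connected. It contains opposite vectors, so Proposition 3.3 applies. ∎

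Thus, for $n\ge2$ and a nonisolated reference point of $\Omega$, the hypotheses of [6, Theorem 4.4] already imply the Aubin property.

## 5. CONCLUSION

Calmness is used in [6] to obtain exact penalties and Lagrange multipliers. Our counterexamples affect only the first of these. In Example 3.8, the origin minimizes $\vartheta:=-d(\cdot,M(0))$ on $M(0)$. Evaluation at $x_n$ shows that it does not locally minimize $\vartheta+R\,d(g(\cdot),\Lambda)^\beta$ on $\Omega$ for any $R,\beta>0$.

Multipliers, in contrast, exist under (3) for arbitrary closed $\Omega$ and $\Lambda$. If (2) holds, this is classical. Otherwise there are $y^*\in Q$ and $u\in D^*g(0)(y^*)$ with $-u\in\operatorname{int}N$. For any Lipschitz objective $\vartheta$, one then has

$$0\in\partial\vartheta(0)+D^*g(0)(sy^*)+N$$

for large $s$, whether or not the origin is a minimizer.

Theorems 3.1 and 4.2 settle the validity of the boundary criterion for convex $\Lambda$ when $\Omega$ is regular or $Q$ is pointed. We have not obtained a characterization for equations on nonregular sets or for general nonconvex $\Lambda$.
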